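# The Critical Exponent of the $s$-Energy in Bird Flocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chazelle and Karntikoon analyze the Vicsek-Cucker-Smale model through a bound on the $s$-energy that is exponential in the number of flocks and holds even if an adversary picks the networks. We determine the values of $s$ for which this growth survives when the birds generate the networks themselves. For $n$ birds in $\mathbb R^3$ with time-invariant weights at least $\rho$, the $s$-energy is polynomial in $n/\rho$ for $s\ge 1/2$. For each fixed $s<1/2$ it can be exponential in $n$, provided that the hysteresis threshold $\varepsilon_o$ is small enough in terms of $n$. The same exponent governs switching: the network changes $O(n^2\rho^{-3/2}\varepsilon_o^{-1/2})$ times, and for any fixed $\zeta>0$, a group of $O(\log (1/\varepsilon_o))$ birds can undergo $\varepsilon_o^{-1/2+\zeta}$ flock fusions. The lower bounds come from one explicit configuration with equal weights and interaction radius $1/n$.

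## 1 Introduction

The Vicsek-Cucker-Smale model [8, 11] follows $n\ge2$ birds with positions $x_i(t)$ and velocities $v_i(t)$ in $\mathbb R^3$. We use the version studied by Chazelle and Karntikoon [6]:

$$
\begin{cases}
x_i(t+1)=x_i(t)+v_i(t+1),\\
v_i(t+1)=v_i(t)+a_i\sum_{j\in N_i(t)}\bigl(v_j(t)-v_i(t)\bigr).
\end{cases}\tag{1}
$$

Here $N_i(t)$ is the neighborhood of $i$ in an undirected network $G_t$, whose components are called *flocks*. The weights do not depend on time and satisfy $\rho\le a_i\le 1/(|N_i(t)|+1)$, with $0<\rho\le1/2$. The initial state obeys $\|x_i(0)\|\le1$ and $\|v_i(0)\|\le\sqrt{\rho/n}$.

The network depends on a radius $r\le 1$ and a *hysteresis threshold* $\varepsilon_o\in(0,1]$. The graph $G_0$ joins all pairs at distance at most $r$. For $t\ge1$, a pair belongs to $G_t$ exactly when its distance is at most $r$ and either it belongs to $G_{t-1}$ or $\|v_i(t)-v_j(t)\|>\varepsilon_o$. A time $t\geq 1$ is a *switch* if $G_t\ne G_{t-1}$. It is a *fusion* if an edge of $G_t$ joins two flocks of $G_{t-1}$.

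The analysis in [6] rests on the *$s$-energy*, which adds up over all time the $s$-th powers of the velocity ranges spanned by the edges (§2.1). With at most $m$ flocks, it is $O(n^2/\rho s)^m$. This bound allows arbitrary graph sequences, and so do the lower bounds that accompany it [2, 5, 6, 7]. Birds cannot choose their networks, so one might hope to do much better for them.

Let $\mathcal F_{m,s}$ be the supremum of the $s$-energy over all orbits of (1) that never have more than $m$ flocks. The parameters $n,\rho$ are given, while $r$ and $\varepsilon_o$ are free. Throughout, $c$ and $C$ denote positive absolute constants and logarithms are natural.

> **Theorem 1.1.**
> (a) If $1/2\le s\le1$, then $\mathcal F_{m,s}\le C(n^2/\rho)^4$ for every $m\le n$.
>
> (b) If $0<s<1/2$, $\rho\le1/6$ and $5\le m\le n/4$, then, with $k=\lfloor (m-1)/4\rfloor$,
> $$\Bigl(\frac\rho n\Bigr)^3\Bigl(\frac cs\Bigr)^k\Bigl(\frac n{m\rho}\Bigr)^{(1-2s)k}\le\ \mathcal F_{m,s}\ \le\ \Bigl(\frac{Cn^2}{\rho s}\Bigr)^{2(1-2s)m+4}.$$
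> The lower bound is achieved with $a_i=\rho$, $r=1/n$ and any $\varepsilon_o\le(\rho/n)^{Cm/s}$.

Fix $\rho\le 1/6$ and $s<1/2$, and let $m$ be a small enough constant fraction of $n$. The lower bound then becomes $2^{\Omega(n)}$, which matches Chazelle's general bound of $2^{O(n)}$ [5]. For adversarial networks, the energy can be exponential for every fixed $s<1$ [6, Theorem 2.4]. The geometry of flight thus moves the threshold from $1$ to $1/2$, and no further.

The energy is used in [6] to bound the number of switches by $n^2\cdot O\bigl(\frac{n^2}{\rho}\log\frac1{\varepsilon_o}\bigr)^m$, for small $\varepsilon_o$. Our second theorem shows how far that estimate can be improved.

> **Theorem 1.2.**
> (a) Every orbit has at most $5n^2\rho^{-3/2}\varepsilon_o^{-1/2}$ switches.
>
> (b) For any fixed $\zeta>0$ and all small enough $\varepsilon_o$, some orbit with $n=O(\log (1/\varepsilon_o))$, $a_i=1/6$ and $r=1/n$ has at least $\varepsilon_o^{-1/2+\zeta}$ fusions.
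>
> (c) If $\rho\le1/6$, $5\le m\le n/4$ and $\varepsilon_o\le(\rho/n)^{Cm}$, then some orbit with $a_i=\rho$, $r=1/n$ and at most $m$ flocks has at least $\bigl(\frac{cn}{\rho m^2}\log\frac1{\varepsilon_o}\bigr)^{\lfloor (m-1)/4\rfloor}$ fusions.

By (c), a bound polylogarithmic in $1/\varepsilon_o$ must have degree $\Omega(m)$. By (a) and (b), the best power of $1/\varepsilon_o$ in a bound polynomial in $n/\rho$ is exactly $1/2$. We do not determine the best constant multiplying $m$ in the exponents, and our examples use all three dimensions.

In §2 we prove the energy upper bounds, using a polynomial form of the line-of-sight lemma of [3, 6]. The main work is the construction in §3. Its nested schedule of contacts imitates the adversarial recursions of [2, 5] and [6, §2.3]. The new point is that the birds keep this schedule unaided, and lose only a constant factor at each level of nesting, which is what the exponent $1/2$ requires. Theorem 1.2 is derived in §4.

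Two other examples are related. Chazelle's tower-of-twos lower bound [4], for a variant of the model, concerns the waiting time between fusions and uses fewer than $n$ of them. Burago and Ivanov [1] obtain exponentially many collisions among hard balls in $\mathbb R^3$. Their balls rebound elastically, whereas an interaction between birds only reduces their relative velocity.

## 2 The Energy of Flocking Systems

Put $q_i=1/a_i$, so that $|N_i(t)|+1\le q_i\le1/\rho$, and let $\langle u,y\rangle_q=\sum_iq_iu_iy_i$. Each coordinate $w(t)\in\mathbb R^n$ of the velocities evolves by $w(t+1)=P_tw(t)$, where $P_t$ is stochastic and

$$\langle u,(I-P_t)y\rangle_q=\sum_{(i,j)\in G_t}(u_i-u_j)(y_i-y_j).\tag{2}$$

Edges are counted once. In particular, $P_t$ is self-adjoint for this inner product and preserves $\langle \mathbf 1,y\rangle_q$.

### 2.1 The $s$-energy

Draw each edge $(i,j)$ of $G_t$ as the interval between $w_i(t)$ and $w_j(t)$. The components of the union of these intervals are the *blocks*. For $0<s\le1$, the $s$-energy $E_s$ of an orbit is the sum of the $s$-th powers of the block lengths, over all $t\ge0$ and all three coordinates. By our normalization, no block is longer than $1$.

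We use one external result [6, Theorem 2.1; 7, Theorem 2.1(b)]. If every $G_t$ has at most $m$ components and $\langle w(0),w(0)\rangle_q\le1$, then the coordinate $w$ contributes at most $(Cn^2/\rho s)^m$ to the energy. Our initial conditions meet this requirement, so

$$E_s\le 3(Cn^2/\rho s)^m.\tag{3}$$

### 2.2 An upper bound

Let $\ell_t=\sum_{(i,j)\in G_t}\|v_i(t)-v_j(t)\|_1$ and $A=2n^4/\rho^3$.

> **Theorem 2.1.** For every orbit and every $t\ge1$, we have $\sum_{\tau\ge t}\ell_\tau\le A/t$.

The proof uses Gini's mean difference $\Gamma(u)=\sum_{i<j}q_iq_j|u_i-u_j|$. Lyapunov functions that are linear in the sorted coordinates also appear in [7, 9].

**Lemma 2.2.** *For any $u\in\mathbb R^n$, $\ \Gamma(P_tu)\le\Gamma(u)-2\sum_{(i,j)\in G_t}|u_i-u_j|$.*

*Proof.* Suppose first that $u$ is the indicator of a set $S$. Let $y=P_tu\in[0,1]^n$, and let $\delta_i$ be the number of edges at $i$ that cross the cut defined by $S$. Since $|y_i-y_j|\le y_i(1-y_j)+y_j(1-y_i)$,

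$$\Gamma(y)\le\langle \mathbf 1,y\rangle_q\langle \mathbf 1,\mathbf 1-y\rangle_q-\sum_iq_i^2y_i(1-y_i)=\Gamma(u)-\sum_i\delta_i(q_i-\delta_i).$$

The claim follows from $q_i-\delta_i\ge1$.

A general $u$ is a constant vector plus a nonnegative combination of indicators of nested sets. Both $\Gamma(u)$ and the sum over edges are additive along this decomposition, while $\Gamma(P_tu)$ is subadditive. $\square$

The next lemma bounds the quantity $x-tv$, which is also a classical tool for hard spheres [10].

**Lemma 2.3.** *If birds $i,j$ are within distance $r$ at time $t\ge1$, then $\|v_i(t)-v_j(t)\|_\infty\le 2n/(\rho t)$.*

*Proof.* Let $y(\tau)$ and $w(\tau)$ be one coordinate of the positions and velocities, and put $z(\tau)=y(\tau)-\tau w(\tau)$. By (1),

$$z(\tau+1)=P_\tau z(\tau)+(I-P_\tau)y(\tau).$$

Let $u(t)$ be the indicator of bird $i$, and set $u(\tau)=P_\tau u(\tau+1)$ for $\tau<t$. Adjacent birds are within distance $1$, so (2) gives

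$$\bigl|\langle u(\tau+1),z(\tau+1)\rangle_q-\langle u(\tau),z(\tau)\rangle_q\bigr|\le\sum_{(l,l')\in G_\tau}|u_l(\tau+1)-u_{l'}(\tau+1)|.$$

By Lemma 2.2, the right-hand sides add up to at most $\Gamma(u(t))/2\le q_in/(2\rho)$. Moreover $u(0)\ge0$ and $\langle \mathbf 1,u(0)\rangle_q=q_i$, so $|\langle u(0),z(0)\rangle_q|\le q_i$. Hence $|z_i(t)|\le1+n/(2\rho)$. The same holds for $j$, and therefore $t|w_i(t)-w_j(t)|\le3+n/\rho\le2n/\rho$. $\square$

In particular, no edge is created after time $4n/(\rho\varepsilon_o)$. An exponential number of fusions is therefore possible only if $\rho\varepsilon_o$ is exponentially small.

*Proof of Theorem 2.1.* Fix a coordinate and let $\beta=2n/(\rho t)$. Sort the numbers $w_i(t)$ and split them into groups at every gap longer than $\beta$. By Lemma 2.3 and induction on $\tau\ge t$, no edge of $G_\tau$ joins two groups, and each group stays in the interval that it spans at time $t$.

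These intervals have length at most $n\beta$. At time $t$, the values of $\Gamma$ on the groups thus add up to at most $\frac12(n/\rho)^2n\beta=A/(2t)$. Applying Lemma 2.2 to each group shows that this coordinate contributes at most $A/(4t)$ to $\sum_{\tau\ge t}\ell_\tau$. $\square$

We can now prove the upper bounds of Theorem 1.1. The times in $[2^p,2^{p+1})$ carry at most $3n2^p$ blocks, of total length at most $A2^{-p}$. By concavity, their $s$-energy is at most

$$(3n2^p)^{1-s}(A2^{-p})^s\le A\,2^{(1-2s)p}.$$

Time $0$ contributes at most $3n$. Hence

$$E_s\le \frac{CA}{2s-1}\qquad(1/2<s\le1).\tag{4}$$

For $s\le1/2$, write $s=\alpha s_0+(1-\alpha)s_1$, where $s_0=s/2$ and $s_1=\frac12+\frac1{4m}$. Since $s_1-s_0\ge1/4$, we have $\alpha\le2(1-2s)+1/m$. Hölder's inequality, with (3) at $s_0$ and (4) at $s_1$, yields

$$E_s\le E_{s_0}^{\alpha}E_{s_1}^{1-\alpha}\le(Cn^2/\rho s)^{2(1-2s)m+4},$$

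where we used $mA\le(n^2/\rho)^3$. This is the upper bound in part (b). Part (a) follows because $E_s\le E_{1/2}$ for $s\ge1/2$.

## 3 A Cascade of Flocks

Picture a stack of expanding squares, divided into levels. Seen from above, the last square of a level has its corners just inside the midpoints of the sides of the next square. A bird near such a midpoint flies almost at right angles to the segments that join it to the two nearest birds of the next level, so it approaches them very slowly. Once in range, it drags them outward, and this kick breaks the contact.

Another contact requires the kicked level to slow down by a large factor. That level can slow down only by kicking its own successor many times. The number of contacts is therefore multiplied at every level.

### 3.1 The configuration

Fix integers $k\ge1$, $\nu\ge2$, $n>4(k+1)\nu$ and reals $0<\rho\le1/6$, $L\ge6$. All birds have weight $a_i=\rho$. Define

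$$\kappa=\frac\rho\nu,\qquad \sigma=\kappa e^{-L},\qquad T=\bigl\lceil13^k\sigma^{-k-3}\bigr\rceil,\qquad W=\frac{\sigma}{12T},\qquad\theta_j=\sigma^jW,$$

and assume that

$$n\varepsilon_o\le\kappa^{2k+8}e^{-13kL}.\tag{5}$$

We work with radius $1$ and threshold $\varepsilon=n\varepsilon_o$, and divide all positions and velocities by $n$ at the end. Since $T\le2\cdot13^k\sigma^{-k-3}$ and $e^L>400$,

$$\frac{\sigma We^{-kL}}{T}\ge\frac{\sigma^{2k+8}e^{-kL}}{48\cdot169^k}\ge\kappa^{2k+8}e^{-(4k+9)L}\ge\varepsilon .$$

Consequently,

$$\varepsilon T\le W/2\qquad\text{and}\qquad \varepsilon T/\theta_j\le\kappa^{1-j}\quad(1\le j\le k).\tag{6}$$

Let $X_0=\sqrt{16/25-\sigma^2/36}$. The initial state is as follows.

1. For $1\le j\le k+1$ and $1\le i\le\nu$, *ring* $(j,i)$ consists of four birds on a horizontal circle centered on the vertical axis, at polar angles $j\pi/4$ modulo $\pi/2$. The rings are stacked in lexicographic order at heights $0,\frac35,\frac65,\dots$
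2. The rings $(j,\cdot)$ form *level* $j$. Its *head* is $(j,1)$ and its *tail* is $(j,\nu)$. Heads have radius $\sqrt2X_0\in[1.13,1.14]$. All other rings have radius $X_0-\sigma/6\in[0.79,0.8]$.
3. The remaining birds lie on the axis. The first one, the *anchor*, is at height $\frac12$ above the last ring. The others follow above it at intervals of $\frac35$.
4. The birds of level $1$ fly radially outward at speed $W$. All others are at rest.

This state is invariant under reflection in the four vertical planes at angles that are multiples of $\pi/4$, and hence so is the orbit. All vertical velocities vanish. It follows that the birds on the axis never move, and that the birds of ring $(j,i)$ move radially with a common outward velocity $w_{j,i}(t)$. We write

$$h_j=w_{j,1},\qquad b_j=w_{j,\nu},\qquad \mu_j=\frac1\nu\sum_iw_{j,i}.$$

As long as no radius decreases, two ring birds whose angles differ by at least $\pi/2$ are at distance at least $0.79\sqrt2>1$. Birds whose heights differ by more than $1$ are also out of range. This leaves two kinds of pairs.

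- *Permanent edges* join birds at the same angle in consecutive rings of a level, the anchor to the last ring, and consecutive birds on the axis. Their initial lengths are below $0.95$.
- For $1\le j\le k$, *link* $j$ consists of the eight pairs at angle $\pi/4$ between the tail of level $j$ and the head of level $j+1$. By symmetry, they are all present or all absent. We record this by $\chi_j(t)\in\{0,1\}$ and say that the link is *on* or *off*.

All degrees are at most $5$, so the weights are admissible. Put $\gamma=1/\sqrt2$. For such a network, (1) reduces to

$$w_{j,i}(t+1)=w_{j,i}(t)+\rho\bigl(d_{j,i-1}(t)-d_{j,i}(t)\bigr),\tag{7}$$

where $d_{j,i}=w_{j,i}-w_{j,i+1}$ for $0<i<\nu$. The boundary terms are $d_{1,0}=0$, $d_{k+1,\nu}=b_{k+1}$ and, for $1\le j\le k$,

$$d_{j,\nu}=2\chi_j(b_j-\gamma h_{j+1}),\qquad d_{j+1,0}=2\chi_j(\gamma b_j-h_{j+1}).$$

**Lemma 3.1.** *For all $t\ge0$, the network $G_t$ consists of all the permanent edges and some links, so it has at most $4k+1$ flocks. Moreover, $0\le w_{j,i}(t)\le W$ and*

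$$\sum_{\tau<t}b_{k+1}(\tau)\le\frac W\kappa,\qquad\Bigl|\sum_{\tau<t}d_{j,i}(\tau)\Bigr|\le\frac W\kappa\quad(0<i<\nu).\tag{8}$$

*Proof.* Suppose that the networks before time $t$ have the stated form. By (7), each new velocity is a nonnegative combination of old ones with total coefficient at most $1$. Thus the velocities stay in $[0,W]$ through time $t$, and no radius decreases.

Call the sum of $w_{j,i}$ over a set of rings its *momentum*. The total is initially $\nu W$. In one step, link $j$ removes $\rho(d_{j,\nu}-d_{j+1,0})=2\rho(1-\gamma)\chi_j(b_j+h_{j+1})\ge0$, and the anchor removes $\rho b_{k+1}$. This proves the first bound in (8).

Now cut the stack between $(j,i)$ and $(j,i+1)$. Each side starts with momentum at most $\nu W$, keeps it nonnegative, and can gain only through the flux $\rho d_{j,i}$ across the cut. This proves the second bound.

By (8), the length of a permanent edge has changed by at most $W/\kappa+W<0.01$ at time $t$. Hence $G_t$ also has the stated form. Each of the first $k$ levels consists of four paths, and level $k+1$ is connected through the anchor to the birds on the axis. $\square$

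### 3.2 Single-link dynamics

Fix $1\le j\le k$ and abbreviate $b=b_j$, $h=h_{j+1}$, $\chi=\chi_j$. Write the radius of the head of level $j+1$ as $\sqrt2X$ and that of the tail of level $j$ as $X-U$. The pairs of link $j$ have squared length $9/25+X^2+U^2$. They are within range exactly when the *overlap*

$$g=16/25-X^2-U^2$$

is nonnegative. Initially $U=\sigma/6$ and $g=0$. With primes denoting values at time $t-1$,

$$g(t)-g(t-1)=(U+U')\,b(t)-\gamma(X+X'+U+U')\,h(t).$$

Up to time $T$, no bird moves by more than $WT=\sigma/12$, so $U\in[\sigma/12,\sigma/4]$ and $X\in[0.79,0.81]$. Therefore

$$\frac\sigma6\,b(t)-2h(t)\ \le\ g(t)-g(t-1)\ \le\ \frac\sigma2\,b(t)-h(t)\qquad(1\le t\le T).\tag{9}$$

We also record a consequence of (7):

$$h(t+1)\ge\rho\,\chi(t)b(t).\tag{10}$$

The next lemma says that a link is on only when the head is slower than the tail by a factor of $\sigma$, up to an error caused by hysteresis. Define that error as $f_j=\chi_j\,(h_{j+1}-\sigma b_j)^+$, and put $f_0=0$.

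**Lemma 3.2.** *We have $\sum_{t\le T}f_j(t)\le2\sigma\varepsilon T$, and $g(t)\le\sigma W$ for all $t\le T$.*

*Proof.* Let $D=(g-\frac\sigma2\chi b)^+$, and note that $D(0)=f_j(0)=0$. By (9), (10) and $\sigma\le\rho$,

$$g(t)\le D(t-1)+\frac\sigma2\,b(t)-\frac12\,h(t)\qquad(1\le t\le T).\tag{11}$$

We claim that $D(t)+\frac12f_j(t)\le D(t-1)+\sigma\varepsilon$. There are three cases.

- If the link is on at time $t$, then $g(t)\ge0$. By (11), $\frac12f_j(t)\le\min\{D(t-1),\frac12h(t)\}$ and $D(t)\le\bigl(D(t-1)-\frac12h(t)\bigr)^+$. These two bounds add up to $D(t-1)$.
- If the link is off and $g(t)<0$, then $D(t)=f_j(t)=0$.
- If the link is off and $g(t)\ge0$, then the relative speed of its pairs is at most $\varepsilon$. Their directions of flight differ by $\pi/4$, so that speed is at least $\gamma b(t)$. Thus $b(t)\le\sqrt2\,\varepsilon$, and the claim follows from (11).

Summing gives $D(t)+\frac12\sum_{\tau\le t}f_j(\tau)\le\sigma\varepsilon T$. Finally, $g\le D+\sigma W/2\le\sigma W$ by (6). $\square$

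Momentum enters a level at the head and leaves at the tail, so the velocities should decrease along the level. We measure the deviation by $\eta_j=\sum_{0<i<\nu}(-d_{j,i})^+$. By definition,

$$b_j-\eta_j\le\mu_j\le h_j+\eta_j.\tag{12}$$

**Lemma 3.3.** *For $1\le j\le k$, $\ \sum_{t<T}\bigl(\eta_j(t)+f_{j-1}(t)\bigr)\le\varepsilon T/2$.*

*Proof.* Let $u_i=(-d_{j,i})^+$ for $0\le i\le\nu$. Then $u_0\le2f_{j-1}$ and $u_\nu\le2f_j$. For $0<i<\nu$, we have $u_i(0)=0$ and, by (7),

$$u_i(t+1)\le(1-2\rho)u_i(t)+\rho u_{i-1}(t)+\rho u_{i+1}(t).$$

The nonnegative quantity $\Psi=\sum_i i(\nu-i)u_i$ therefore starts at $0$ and satisfies

$$\Psi(t+1)\le\Psi(t)-2\rho\,\eta_j(t)+\rho(\nu-1)\bigl(u_0(t)+u_\nu(t)\bigr).$$

By Lemma 3.2, $\sum_{t<T}\eta_j(t)\le4(\nu-1)\sigma\varepsilon T$. The sum in the statement is thus at most $4\nu\sigma\varepsilon T\le\varepsilon T/2$. $\square$

The anchor limits the travel of the last level, and each link passes this limit to the preceding level.

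**Lemma 3.4.** *There is a time $t^*<T$ such that $\mu_1(t^*)\le\sigma W$.*

*Proof.* Let $S_j=\max_i\sum_{t<T}w_{j,i}(t)$. By (8),

$$S_j\le\sum_{t<T}b_j(t)+(\nu-1)W/\kappa\qquad\text{and}\qquad S_{k+1}\le\nu W/\kappa.$$

For $j\le k$, sum the left inequality of (9) over $1\le t<T$. Since $g(T-1)\le\sigma W$ and $b_j(0)\le W$, we obtain $\sum_{t<T}b_j(t)\le12S_{j+1}/\sigma+7W$. As $1/\kappa\ge12$, it follows that $S_j\le12S_{j+1}/\sigma+\nu W/\kappa$. By induction and $\nu/\kappa\le\sigma^{-2}$,

$$\sum_{t<T}\mu_1(t)\le S_1\le(13/\sigma)^k\,\nu W/\kappa\le\sigma WT.\qquad\square$$

### 3.3 Amplification

Up to the error terms, a kick multiplies the mean velocity of the level receiving it by at least $e^L$. It multiplies that of the level giving it by at least $1-2\kappa$. Velocities are bounded, so each kick received must be offset by $\Omega(L/\kappa)$ kicks given.

We also need the kicks to occur at speeds that are not too small, so we count them with weights:

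$$\omega_j(t)=\frac{\chi_j(t)\,b_j(t)}{b_j(t)+\theta_j},\qquad\Omega_j=\sum_{t<T}\omega_j(t)\qquad(1\le j\le k).$$

Set $\omega_0=0$, $\lambda=\log(1/\sigma)$ and $K=L/(6\kappa)$. Note that $\lambda\ge L\ge6$ and $K\ge1/\kappa\ge12$.

**Lemma 3.5.** *For $1\le j\le k$, $\ L\,\Omega_j\ge\lambda K^j$.*

*Proof.* Fix $j$ and $t<T$. Write $\mu=\mu_j(t)$, $\mu'=\mu_j(t+1)$ and $\theta=\theta_j$, and evaluate all other quantities at time $t$. Let

$$p=\chi_{j-1}b_{j-1},\qquad \bar p=\min\{\chi_jb_j,\mu\},\qquad\xi=(\eta_j+f_{j-1})/\theta,$$

with $p=0$ if $j=1$. By (7), $\mu'=\mu+\kappa(d_{j,0}-d_{j,\nu})$. Since $2(\gamma-\sigma)\ge1$, we have $d_{j,0}\ge p-2f_{j-1}$. By (12), $d_{j,\nu}\le2\bar p+2\eta_j$. Hence $\mu'+\xi\theta\ge\mu-2\kappa\bar p+\kappa p$. Using $\bar p/(\mu+\theta)\le\omega_j$, we find that

$$(1+\xi)\,\frac{\mu'+\theta}{\mu+\theta}\ \ge\ (1-2\kappa\omega_j)\Bigl(1+\frac{\kappa p}{\mu+\theta}\Bigr).$$

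If $p>0$, then link $j-1$ is on, and (12) gives $\mu\le\sigma p+f_{j-1}+\eta_j$. Thus $\mu+\theta\le(1+\xi)\sigma(p+\theta_{j-1})$ and

$$(1+\xi)\Bigl(1+\frac{\kappa p}{\mu+\theta}\Bigr)\ge1+e^L\omega_{j-1}\ge e^{L\omega_{j-1}}.$$

The last step uses the convexity of the exponential. This inequality is trivial when $p=0$. Taking logarithms, and using $2\kappa\le1/6$,

$$\log\frac{\mu_j(t+1)+\theta_j}{\mu_j(t)+\theta_j}\ \ge\ L\,\omega_{j-1}(t)-3\kappa\,\omega_j(t)-2\xi(t).\tag{13}$$

By Lemma 3.3 and (6), $2\sum_{t<T}\xi(t)\le\kappa^{1-j}$.

For $j=1$, sum (13) over $t<t^*$. By Lemma 3.4, the left side is at most $\log(2\sigma)$. Therefore $3\kappa\Omega_1\ge\lambda-\log2-1\ge\lambda/2$, which is the claim.

For $j\ge2$, sum (13) over $t<T$. The left side is at most $\log(1+\sigma^{-j})\le(j+1)\lambda$. By induction,

$$3\kappa\,\Omega_j\ge\lambda K^{j-1}-(j+1)\lambda-\kappa^{1-j}\ge\tfrac12\lambda K^{j-1},$$

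because each subtracted term is at most $\frac14\lambda K^{j-1}$. Multiplying by $L/(3\kappa)$ completes the induction. $\square$

### 3.4 Flock fusion

It remains to show that the kicks are spread over many separate encounters. A *run* is a maximal interval of times in $[0,T)$ during which link $k$ is on. Let $R$ be the number of runs. While this link is off, levels $k$ and $k+1$ lie in different flocks. Every run except the one starting at time $0$ thus begins with a fusion.

Suppose that $t$ and $t+1$ belong to the same run. By (10), $\rho b_k(t)\le\sigma b_k(t+1)+f_k(t+1)$. Since $\rho/\sigma\ge e^L$,

$$\Bigl(1+\frac{f_k(t+1)}{\sigma\theta_k}\Bigr)\frac{b_k(t+1)+\theta_k}{b_k(t)+\theta_k}\ \ge\ 1+(e^L-1)\,\omega_k(t)\ \ge\ e^{L\omega_k(t)}.$$

Take logarithms and sum over a run. The second factor telescopes and contributes at most $\log(1+\sigma^{-k})\le(k+1)\lambda$. The last time of the run adds at most $L\le\lambda$ to $L\Omega_k$. By Lemmas 3.2 and 3.5 and by (6),

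$$\lambda K^k\le L\,\Omega_k\le R(k+2)\lambda+2\kappa^{1-k}\le R(k+2)\lambda+\tfrac14\lambda K^k.$$

Hence $R\ge\frac{3K^k}{4(k+2)}\ge3$, and the number of fusions is at least $R-1\ge\frac{K^k}{2(k+2)}\ge(K/6)^k$.

We turn to the energy. When link $k$ is on, its pairs have a horizontal relative velocity of length at least $\gamma b_k$. One of the coordinates then has a block of length at least $b_k/2$. Dividing the configuration by $n$ restores the normalization of §1. Since $y^s\ge y/(1+y)$ for $y\ge0$, the rescaled orbit satisfies

$$E_s\ge\sum_{t<T}\chi_k(t)\Bigl(\frac{b_k(t)}{2n}\Bigr)^s\ge\Bigl(\frac{\theta_k}{2n}\Bigr)^s\Omega_k .$$

Finally, $\Omega_k\ge K^k$ and $\theta_k/2\ge\sigma^{2k+4}/(48\cdot13^k)\ge\kappa^{2k+4}e^{-8kL}$. We have proved the following.

> **Theorem 3.6.** Let $k\ge1$, $\nu\ge2$ and $n>4(k+1)\nu$ be integers, let $0<\rho\le1/6$ and $L\ge6$, and put $\kappa=\rho/\nu$. If $\varepsilon_o$ satisfies (5), then there is an orbit of $n$ birds, with $a_i=\rho$ and $r=1/n$, that never has more than $4k+1$ flocks and undergoes at least $(L/36\kappa)^k$ fusions. For every $s\in(0,1]$, its $s$-energy is at least
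> $$\Bigl(\frac{\kappa^{2k+4}e^{-8kL}}{n}\Bigr)^{s}\Bigl(\frac{L}{6\kappa}\Bigr)^{k}.$$

To finish the proof of Theorem 1.1, take $k=\lfloor(m-1)/4\rfloor$, $\nu=\lfloor n/2m\rfloor$ and $L=3/s$. Then $\nu\ge2$, $4(k+1)\nu\le 4n/5$ and $n/(4m\rho)\le1/\kappa\le n/\rho$. Condition (5) holds when $\varepsilon_o\le(\rho/n)^{Cm/s}$ with $C$ large enough. The energy is at least

$$n^{-s}\kappa^{4s}\Bigl(\frac{e^{-24}}{2s}\Bigr)^k\kappa^{-(1-2s)k}\ \ge\ \Bigl(\frac\rho n\Bigr)^3\Bigl(\frac cs\Bigr)^k\Bigl(\frac n{m\rho}\Bigr)^{(1-2s)k}.\qquad\square$$

The cascade does not depend on hysteresis: if the rule is dropped, the third case of Lemma 3.2 never arises. Nor does it need exact symmetry. Multiplying the initial state by a factor slightly below $1$ preserves $G_0,\dots,G_T$ and makes every comparison with $r$ and $\varepsilon_o$ up to time $T$ strict. The same networks $G_0,\dots,G_T$, and hence the same fusions, then occur on an open set of initial states.

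## 4 The Number of Network Switches

We prove the three parts of Theorem 1.2 in turn.

For (a), fix $t\ge1$. An edge created at time $\tau$ contributes more than $\varepsilon_o$ to $\ell_\tau$. By Theorem 2.1, at most $A/(t\varepsilon_o)$ edges are created from time $t$ onward. The deletions over that period exceed the creations by at most $\binom n2$. The number of switches is thus at most

$$t-1+\frac{2A}{t\varepsilon_o}+\binom n2.$$

For $t=\lceil\sqrt{A/\varepsilon_o}\,\rceil$, this is at most $3\sqrt{A/\varepsilon_o}+n^2/2\le5n^2\rho^{-3/2}\varepsilon_o^{-1/2}$.

For (b), apply Theorem 3.6 with $\rho=1/6$, $L=6$, a fixed $\nu$, and $n=4(k+1)\nu+1$. Let $k$ be the largest integer that satisfies (5). As $\varepsilon_o\to0$,

$$k=(1-o(1))\,\frac{\log(1/\varepsilon_o)}{2\log(6\nu)+78},$$

so $n=O(\log(1/\varepsilon_o))$. There are at least $\nu^k$ fusions. The ratio $\log\nu/(2\log(6\nu)+78)$ tends to $1/2$ as $\nu$ grows, so a large enough $\nu=\nu(\zeta)$ gives $\nu^k\ge\varepsilon_o^{-1/2+\zeta}$ for all small $\varepsilon_o$.

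For (c), take $k=\lfloor(m-1)/4\rfloor$, $\nu=\lfloor n/2m\rfloor$ and $L=\frac1{26k}\log\frac1{\varepsilon_o}$. Condition (5) becomes $n\sqrt{\varepsilon_o}\le\kappa^{2k+8}$. Both this and $L\ge6$ hold when $\varepsilon_o\le(\rho/n)^{Cm}$ with $C$ large enough. The number of fusions is then at least

$$\Bigl(\frac{L}{36\kappa}\Bigr)^k\ge\Bigl(\frac{cn}{\rho m^2}\log\frac1{\varepsilon_o}\Bigr)^k.\qquad\square$$
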